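# Robust Tensor Completion: An Elementary Proof of the Recovery Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor completion asks for a low-rank tensor when only some of its entries are observed and some of the observations are corrupted. Zhao, Bai, Sun and Zheng proposed a bound constrained nonconvex model for this task and proved a recovery error bound for the convex subproblems used to solve it. Their proof relies on empirical process theory and matrix concentration. In this paper, we derive their bound from one optimality inequality, Hölder's inequality and a union bound. The key observation is that the model constrains each unknown in the norm dual to its penalty. The resulting estimate has explicit constants, is smaller than theirs term by term, and needs neither their second sampling assumption nor their lower bound on the sample size. We also give a short direct proof of their exact penalty theorem.

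**Key words.** robust tensor completion, tubal nuclear norm, error bounds, dual norms, exact penalty

**AMS subject classifications.** 15A69, 90C25, 90C26

## 1. Introduction

Color images and multispectral images are naturally stored as third-order tensors, and their recorded entries are often incomplete and partly wrong. Robust Tensor Completion (RTC) models such data as partial observations of a low-rank tensor plus a sparse one. For matrices, Candès et al. [3] proved exact recovery by minimizing the nuclear norm plus the $\ell_1$-norm. Jiang and Ng [5] obtained a tensor counterpart with the tubal nuclear norm (TNN).

Both penalties shrink large components. To reduce this bias, Miao et al. [11] subtracted from the nuclear norm a linear term built from an initial estimator. Wu [13] applied such corrections to low-rank plus sparse matrices, and Zhang and Ng [14] applied them to tensor completion. Zhao et al. [15] then introduced a bound constrained nonconvex RTC model and solved it by a proximal majorization-minimization (PMM) algorithm, each step of which is a corrected convex program. Their main statistical theorem [15, Theorem 5.9] bounds the distance from the solution of this program to the ground truth.

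The proof in [15], which is the only one we know, follows the restricted strong convexity method of Negahban and Wainwright [12], Klopp [7] and Wu [13]. It first describes the subdifferential of the TNN and the associated tangent space. It then controls the sampling operator by symmetrization, contraction, Massart's inequality and peeling. Finally, it estimates two Rademacher averages by Bernstein-type inequalities.

In this paper, we show that none of these steps is needed. The model bounds the low-rank part in the spectral norm and the sparse part in the $\ell_\infty$-norm, which are the duals of the two penalties. Hölder's inequality therefore turns optimality directly into a Frobenius error bound, whatever entries are observed. This settles the theorem unless the sample is so large that, with high probability, every entry is observed. In that case the two errors are opposite, and the same computation applies again.

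Our contributions are the following.

- We give a self-contained proof of [15, Theorem 5.9] for every sample size, with a smaller bound and fewer hypotheses. The proof also shows how little the bound depends on the sampling (Remark 4.5).
- As a secondary result, we prove the exact penalty theorem [15, Theorem 3.1] and its corollary on equivalent surrogates without partial calmness. The convergence analysis of the PMM algorithm is a separate matter, which we do not revisit.

The individual ingredients are known. Comparing objective values by means of a subgradient at the ground truth is standard, and it is also the first step of [15, Lemma 5.4]. Entrywise bounds are used to control low-rank plus sparse decompositions by Agarwal et al. [1], Hsu et al. [4] and Klopp et al. [8]. Our only probabilistic estimate is the classical coupon collector bound. What we add is the observation that, once the spectral constraint is used in full, these ingredients give the whole theorem. The exact penalty proof adapts arguments of Bi et al. [2, Section 3] and Liu et al. [9, Section 3.1] for zero-norm minimization.

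Section 2 fixes the notation. Section 3 recalls the model and treats its surrogates. The error bound is proved in Section 4, which does not depend on Subsection 3.2. Section 5 concludes the paper.

## 2. Preliminaries

All tensors belong to $\mathbb R^{n_1\times n_2\times n_3}$, and we write
$$N:=n_1n_2n_3,\qquad n:=n_1+n_2+n_3,\qquad d:=(n_1+n_2)n_3,\qquad \widetilde n:=\min\{n_1,n_2\}.$$
The inner product, the norms $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_\infty$, and the maps $\operatorname{sign}$ and $|\cdot|$ are the entrywise ones, with $\operatorname{sign}(0)=0$. The number of nonzero entries of $\mathcal X$ is $\|\mathcal X\|_0$.

Let $\widehat{\boldsymbol X}^{(1)},\dots,\widehat{\boldsymbol X}^{(n_3)}$ be the frontal slices of the discrete Fourier transform of $\mathcal X$ along the third dimension. We call them the Fourier slices of $\mathcal X$.

**Definition 2.1** (Spectral norm, TNN and average rank [10]).
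$$\|\mathcal X\|:=\max_i\|\widehat{\boldsymbol X}^{(i)}\|,\qquad \|\mathcal X\|_{\rm TNN}:=\frac1{n_3}\sum_i\|\widehat{\boldsymbol X}^{(i)}\|_*,\qquad \operatorname{rank}_a(\mathcal X):=\frac1{n_3}\sum_i\operatorname{rank}\widehat{\boldsymbol X}^{(i)}.$$

We need two inequalities:
$$\langle\mathcal X,\mathcal Y\rangle\le\|\mathcal X\|\,\|\mathcal Y\|_{\rm TNN},\qquad \|\mathcal X\|_\infty\le\|\mathcal X\|.\tag{2.1}$$
The first follows from Parseval's identity $\langle\mathcal X,\mathcal Y\rangle=n_3^{-1}\sum_i\langle\widehat{\boldsymbol X}^{(i)},\widehat{\boldsymbol Y}^{(i)}\rangle$ and Hölder's inequality for matrices. The second holds because each entry of $\mathcal X$ is an average of entries of the Fourier slices, multiplied by numbers of modulus one.

The Fourier slices of a real tensor are real or come in conjugate pairs, and we choose their singular value decompositions with the same symmetry. This is the t-SVD of [6, 10]. Applying one real function to all the singular values preserves the symmetry, so it produces a real tensor.

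**Definition 2.2** (Polar factor). The polar factor $\mathcal Q$ of $\mathcal X$ is obtained by changing every nonzero singular value of every Fourier slice to $1$.

Directly from the definitions,
$$\|\mathcal Q\|\le1,\qquad \|\mathcal Q\|_{\rm TNN}=\operatorname{rank}_a(\mathcal X),\qquad \langle\mathcal Q,\mathcal X\rangle=\|\mathcal X\|_{\rm TNN}.\tag{2.2}$$

## 3. The Model and Its Equivalent Surrogates

### 3.1. The Robust Tensor Completion Model

Let $\mathcal X=\mathcal L^\star+\mathcal M^\star$, where $\|\mathcal L^\star\|\le b_l$ and $\|\mathcal M^\star\|_\infty\le b_m$ for given $b_l,b_m>0$. The entries of $\mathcal X$ with indices in $\Omega$ are observed. Let $\mathcal P_\Omega$ keep these entries and set the others to zero. The feasible set
$$K:=\{(\mathcal L,\mathcal M):\ \mathcal P_\Omega(\mathcal L+\mathcal M)=\mathcal P_\Omega(\mathcal X),\ \ \|\mathcal L\|\le b_l,\ \ \|\mathcal M\|_\infty\le b_m\}$$
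is compact and contains $(\mathcal L^\star,\mathcal M^\star)$. For $\lambda>0$, the model of [15] is
$$\min_{(\mathcal L,\mathcal M)\in K}\ \operatorname{rank}_a(\mathcal L)+\lambda\|\mathcal M\|_0.\tag{3.1}$$

### 3.2. Equivalent Surrogates

Let $\phi$ be convex and finite on a neighborhood of $[0,1]$, with $\phi(1)=1$ and $\min_{[0,1]}\phi=\phi(t^*)=0$. Then $0<\phi'_-(1)<\infty$.

For a pair $x=(\mathcal L,\mathcal M)$, form one list $(a_l(x))_l$ from the ordered singular values $\sigma_j(\widehat{\boldsymbol L}^{(i)})$ and the numbers $|\mathcal M_{ijk}|$. Give the former the weight $w_l=1/n_3$ and the latter the weight $w_l=\lambda$. Each $a_l$ is continuous. Put
$$R_\varepsilon(x):=\sum_{l:\,a_l(x)>\varepsilon}w_l,$$
so that $R_0$ is the objective of (3.1). For $y=(\mathcal S,\mathcal B)$ in the set $Y:=\{\|\mathcal S\|\le1,\ 0\le\mathcal B_{ijk}\le1\}$, define
$$f(y):=\sum_lw_l\phi(a_l(y)),\qquad g(x,y):=\|\mathcal L\|_{\rm TNN}-\langle\mathcal S,\mathcal L\rangle+\lambda\big(\|\mathcal M\|_1-\langle\mathcal B,|\mathcal M|\rangle\big).$$
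Problems (3.4) and (3.5) of [15] are then, respectively,
$$\min_{K\times Y}\{f(y):g(x,y)=0\}\qquad\text{and}\qquad\min_{K\times Y}\{f(y)+\rho\,g(x,y)\}.\tag{3.2}$$

**Theorem 3.1** ([15, Theorem 3.1]). *There is $\rho^*>0$ such that, for all $\rho>\rho^*$, the two problems in (3.2) have the same global minimizers.*

*Proof.* Von Neumann's inequality $\operatorname{Re}\langle\boldsymbol A,\boldsymbol B\rangle\le\sum_j\sigma_j(\boldsymbol A)\sigma_j(\boldsymbol B)$ gives
$$g(x,y)\ge\sum_lw_l\,a_l(x)\,(1-a_l(y))\ge0.\tag{3.3}$$
Conversely, given $\tau:[0,\infty)\to[0,1]$, apply $\tau$ to the singular values of $\mathcal L$ and to the entries of $|\mathcal M|$. This yields $y\in Y$ with
$$f(y)=\sum_lw_l\phi(\tau(a_l(x))),\qquad g(x,y)=\sum_lw_l\,a_l(x)\,(1-\tau(a_l(x))).\tag{3.4}$$
By (3.3), $g(x,y)=0$ forces $f(y)\ge R_0(x)$. Equality is attained by taking $\tau(0)=t^*$ and $\tau=1$ elsewhere. Since $R_0$ takes finitely many values, the first problem attains its optimal value $v:=\min_KR_0$.

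The sets $\{x:R_\varepsilon(x)\ge v\}$, $\varepsilon>0$, are open and nested. They cover $K$, because $R_\varepsilon(x)=R_0(x)$ for small $\varepsilon$. By compactness, one of them contains $K$. With this $\varepsilon$, set $\rho^*:=\phi'_-(1)/\varepsilon$. On $K\times Y$, (3.3) and the convexity of $\phi$ give
$$f(y)+\rho^*g(x,y)\ge\sum_{l:\,a_l(x)>\varepsilon}w_l\big[\phi(a_l(y))+\phi'_-(1)(1-a_l(y))\big]\ge R_\varepsilon(x)\ge v.$$
Hence $f+\rho g\ge v+(\rho-\rho^*)g$. For $\rho>\rho^*$, the minimizers of either problem are exactly the points with $g=0$ and $f=v$. ∎

**Corollary 3.2** ([15, Corollary 3.2]). *Let $\theta(u):=\min_{0\le t\le1}\{\phi(t)+u(1-t)\}$. For $\rho>\rho^*$, the global minimizers of $\sum_lw_l\theta(\rho a_l(x))$ over $K$ are those of (3.1).*

*Proof.* Minimize over $y$ in (3.2). The first problem becomes (3.1). By (3.3) and (3.4), the second becomes the stated problem. ∎

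## 4. Error Bounds

Fix $\eta\ge0$, an initial estimator $(\mathcal L^k,\mathcal M^k)$ and two tensors $\mathcal G_1,\mathcal G_2$. Let $(\mathcal L^c,\mathcal M^c)$ be a solution of
$$\min_{(\mathcal L,\mathcal M)\in K}\ \|\mathcal L\|_{\rm TNN}-\langle\mathcal G_1,\mathcal L\rangle+\lambda\big(\|\mathcal M\|_1-\langle\mathcal G_2,\mathcal M\rangle\big)+\frac\eta2\|\mathcal L-\mathcal L^k\|_F^2+\frac\eta2\|\mathcal M-\mathcal M^k\|_F^2.\tag{4.1}$$
The PMM subproblem [15, (4.3)] is the case $\mathcal G_1=\nabla H_1(\mathcal L^k)$, $\mathcal G_2=\nabla H_2(\mathcal M^k)$, where $-H_1$ and $-H_2$ are the concave parts of the surrogates. We allow arbitrary $\mathcal G_1$ and $\mathcal G_2$.

Let $r:=\operatorname{rank}_a(\mathcal L^\star)$ and $s:=\|\mathcal M^\star\|_0$. Let $\mathcal Q$ be the polar factor of $\mathcal L^\star$, which is written $\mathcal U_1*\mathcal V_1^H$ in [15]. The errors are
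$$\Delta_{\mathcal L}:=\mathcal L^c-\mathcal L^\star,\qquad\Delta_{\mathcal M}:=\mathcal M^c-\mathcal M^\star,\qquad E:=\big(\|\Delta_{\mathcal L}\|_F^2+\|\Delta_{\mathcal M}\|_F^2\big)^{1/2}.$$
The quality of the initial estimator is measured by
$$\kappa_{\mathcal L}:=\|\mathcal Q-\mathcal G_1\|_F+\eta\|\mathcal L^\star-\mathcal L^k\|_F,\qquad \kappa_{\mathcal M}:=\lambda\|\operatorname{sign}(\mathcal M^\star)-\mathcal G_2\|_F+\eta\|\mathcal M^\star-\mathcal M^k\|_F.$$
In [15], the norms $\|\mathcal Q-\mathcal G_1\|_F$ and $\|\operatorname{sign}(\mathcal M^\star)-\mathcal G_2\|_F$ are written $d_{\mathcal L}\sqrt r$ and $d_{\mathcal M}\sqrt s$. The two quantities in their bound are therefore
$$\Upsilon_1:=\Big(\frac{\kappa_{\mathcal L}}\lambda\Big)^2+\Big(\sqrt s+\frac{\kappa_{\mathcal M}}\lambda\Big)^2,\qquad\Upsilon_2:=\big(\sqrt{2r}+\kappa_{\mathcal L}\big)^2+\kappa_{\mathcal M}^2.$$
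With $\kappa:=(\kappa_{\mathcal L}^2+\kappa_{\mathcal M}^2)^{1/2}$, dropping the cross terms gives
$$\kappa^2/\lambda^2+s\le\Upsilon_1,\qquad\kappa^2+2r\le\Upsilon_2.\tag{4.2}$$

We start with two deterministic estimates.

**Proposition 4.1.**

*(i) For every $\Omega$, we have $E^2\le4b_l^2\Upsilon_2+8b_m^2\Upsilon_1$.*

*(ii) If $\Omega$ contains every index, then $E^2\le16b_l^2\Upsilon_1$.*

*Proof.* Consider the two gaps
$$D_{\mathcal L}:=\|\mathcal L^c\|_{\rm TNN}-\langle\mathcal Q,\mathcal L^c\rangle,\qquad D_{\mathcal M}:=\|\mathcal M^c\|_1-\langle\operatorname{sign}(\mathcal M^\star),\mathcal M^c\rangle.$$
By Hölder's inequality and (2.2), they are nonnegative, and
$$\|\mathcal L^c\|_{\rm TNN}-\|\mathcal L^\star\|_{\rm TNN}=D_{\mathcal L}+\langle\mathcal Q,\Delta_{\mathcal L}\rangle,\qquad\|\mathcal M^c\|_1-\|\mathcal M^\star\|_1=D_{\mathcal M}+\langle\operatorname{sign}(\mathcal M^\star),\Delta_{\mathcal M}\rangle.$$
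The objective of (4.1) is no larger at $(\mathcal L^c,\mathcal M^c)$ than at $(\mathcal L^\star,\mathcal M^\star)$. Bounding the two quadratic terms below by their tangents at the ground truth, we get
$$0\ge D_{\mathcal L}+\lambda D_{\mathcal M}+\big\langle\mathcal Q-\mathcal G_1+\eta(\mathcal L^\star-\mathcal L^k),\Delta_{\mathcal L}\big\rangle+\big\langle\lambda(\operatorname{sign}(\mathcal M^\star)-\mathcal G_2)+\eta(\mathcal M^\star-\mathcal M^k),\Delta_{\mathcal M}\big\rangle.$$
By the Cauchy–Schwarz inequality,
$$D_{\mathcal L}+\lambda D_{\mathcal M}\le\kappa E.\tag{4.3}$$

Next we bound each error by its gap. By (2.1) and (2.2),
$$\|\Delta_{\mathcal L}\|_{\rm TNN}\le\|\mathcal L^c\|_{\rm TNN}+\|\mathcal L^\star\|_{\rm TNN}=D_{\mathcal L}+\langle\mathcal Q,\mathcal L^c+\mathcal L^\star\rangle\le D_{\mathcal L}+2rb_l.$$
Since $\|\Delta_{\mathcal L}\|\le2b_l$, another use of (2.1) gives
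$$\|\Delta_{\mathcal L}\|_F^2\le2b_lD_{\mathcal L}+4rb_l^2.\tag{4.4}$$
The gap $D_{\mathcal M}$ is a sum of nonnegative terms, one for each entry. Outside the support of $\mathcal M^\star$, that term is $|(\Delta_{\mathcal M})_{ijk}|$. The support has $s$ elements, so
$$\|\Delta_{\mathcal M}\|_F^2\le\|\Delta_{\mathcal M}\|_\infty D_{\mathcal M}+s\|\Delta_{\mathcal M}\|_\infty^2.\tag{4.5}$$

In both parts we use that $E^2\le\alpha E+\beta$ implies $E^2\le\alpha^2+2\beta$, because $\alpha E\le(\alpha^2+E^2)/2$.

(i) Add (4.4) and (4.5), and use $\|\Delta_{\mathcal M}\|_\infty\le2b_m$ and (4.3):
$$E^2\le2\max\{b_l,b_m/\lambda\}\,\kappa E+4rb_l^2+4sb_m^2.$$
Thus $E^2\le4b_l^2(\kappa^2+2r)+4b_m^2(\kappa^2/\lambda^2+2s)$, and (4.2) gives the claim.

(ii) Now the equality constraint says that $\Delta_{\mathcal M}=-\Delta_{\mathcal L}$. Hence $\|\Delta_{\mathcal M}\|_\infty\le2b_l$ by (2.1). From (4.5) and (4.3),
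$$E^2=2\|\Delta_{\mathcal M}\|_F^2\le4b_l(\kappa/\lambda)E+8sb_l^2.$$
Thus $E^2\le16b_l^2(\kappa^2/\lambda^2+s)\le16b_l^2\Upsilon_1$. ∎

As in [15], let $\Omega$ now consist of $m$ independent draws, each equal to $(i,j,k)$ with probability $p_{ijk}$. We keep only the first of the two sampling assumptions made there.

**Assumption 4.1** ([15, Assumption 5.1]). *For some $\mu_1\ge1$, every index satisfies $p_{ijk}\ge1/(\mu_1N)$.*

**Theorem 4.2.** *Under Assumption 4.1, for every $m\ge1$, with probability at least $1-1/n$,*
$$\frac{\|\Delta_{\mathcal L}\|_F^2+\|\Delta_{\mathcal M}\|_F^2}N\le\frac{16b_l^2}N\Upsilon_1+\frac{12\mu_1b_l^2\log d}m\Upsilon_2+32\mu_1^2Nb_m^2\Big(\frac{\log(2m)+1}m\Big)^2\Upsilon_1.\tag{4.6}$$

*Proof.* Let $m_0:=\mu_1N\log(Nn)$. Since $n\ge3$, we have $m_0>N$.

*Case 1: $m\ge m_0$.* The probability that some index is never drawn is at most
$$N\Big(1-\frac1{\mu_1N}\Big)^m\le Ne^{-m/(\mu_1N)}\le\frac1n.$$
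Outside this event, Proposition 4.1(ii) bounds $E^2/N$ by the first term of (4.6).

*Case 2: $m<m_0$.* From $N\le d^2/4$ and $n\le2d$ we get $Nn\le d^3$. Hence
$$A:=\frac{3\mu_1N\log d}m\ge\frac{m_0}m\ge1.$$
The function $t\mapsto\log(2et)/t$ decreases on $[1,\infty)$, and $Nn\le3N^2\le(2em_0)^2$. Hence
$$B:=\frac{2\mu_1N\log(2em)}m\ge\frac{2\log(2em_0)}{\log(Nn)}\ge1.$$
Proposition 4.1(i) now gives $E^2\le4Ab_l^2\Upsilon_2+8B^2b_m^2\Upsilon_1$. After division by $N$, these are the last two terms of (4.6). ∎

The theorem of Zhao et al. follows by comparing coefficients. Their constant $C_2$ is fixed at the end of the proof of [15, Proposition 5.6], and we use the same value.

**Corollary 4.3** ([15, Theorem 5.9]). *Let Assumption 4.1 hold, let $m\ge1$ and $\mu_2\ge1$, and put $C_2:=4096\mu_1^2N(b_m+b_l)^2$. For any positive constants $C,C_1,M$ with $C_1\ge1/10$ and $M/C\ge1/10$,*
$$\frac{\|\Delta_{\mathcal L}\|_F^2+\|\Delta_{\mathcal M}\|_F^2}{n_1n_2n_3}\le\frac{64b_l^2}{n_1n_2n_3}\Upsilon_1+C_2\left[\frac{3eC_1^2\mu_2\log((n_1+n_2)n_3)}{\widetilde nm}\Upsilon_2+\Big(\frac{M(\log(2m)+1)}{Cm}\Big)^2\Upsilon_1\right]\tag{4.7}$$
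*with probability at least $1-1/(n_1+n_2+n_3)$.*

*Proof.* We have $\mu_1\mu_2N/\widetilde n\ge1$, $4096\cdot3eC_1^2\ge12$ and $4096(M/C)^2\ge32$. So each term of (4.6) is at most the corresponding term of (4.7). ∎

**Remark 4.4** (Hypotheses and constants). The statement in [15] also assumes a bound, involving $\mu_2$, on the sampling probability of each fiber, and it requires $m\ge\widetilde n(\log d)(\log\widetilde n)^2/\mu_2$. We use neither condition. Our exceptional event depends on $\Omega$ alone, so the initial estimator may be computed from the same observations.

The numerical constants $C_1$ and $M/C$ are left unspecified in [15], and our lower bounds on them lose nothing. Indeed, for $n_1=n_2=n_3=m=\mu_2=1$, the inequalities that introduce them [15, Lemmas 5.7 and 5.8] already force $C_1>0.4$ and $M/C>0.5$.

The factor $N$ in $C_2$ is necessary up to logarithms. Take $n_1=n_2$ large and even, $n_3=1$, uniform sampling, $\mu_1=\mu_2=1$ and $m=N/2$. Let $\mathcal G_1=\mathcal G_2=0$, $\eta=0$, $\lambda=N^{-1/2}$, $b_m=1$, $b_l=1/100$ and $r=1$, and let every entry of $\mathcal M^\star$ be $1$. Then $\Upsilon_1=5N$ and $\Upsilon_2<7$. The minimizer $\mathcal M^c$ vanishes at unobserved entries, so $E^2/N\ge1/2$. For fixed $C,C_1,M$, inequality (4.7) thus requires $C_2$ to be at least of order $N/\log^2N$.

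**Remark 4.5** (What the bound says). For $m<m_0$, and in particular for $m\le N$, inequalities (4.6) and (4.7) hold for every $\Omega$. In this range the zero estimator satisfies them too, since
$$\|\mathcal L^\star\|_F^2+\|\mathcal M^\star\|_F^2\le rb_l^2+sb_m^2\le b_l^2\Upsilon_2+b_m^2\Upsilon_1.$$
The two bounds should therefore not be read as sample complexity guarantees. The situation is different in [7, 8, 12], where the low-rank part is bounded only entrywise. Inequality (4.4) is then unavailable, and we make no claim to simplify those results.

## 5. Conclusions

We have proved the recovery error bound of Zhao, Bai, Sun and Zheng in a sharper form and under fewer hypotheses. The proof combines the optimality inequality (4.3), the two Hölder estimates (4.4) and (4.5), and the coupon collector bound. We have also obtained their exact penalty theorem from one compactness argument. It would be interesting to find an equally elementary analysis for models that bound only the entries of the low-rank tensor.
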